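# Screened $\mathcal L_{\rm DMI}$: A Sample-optimal Loss Function for Learning under Unknown Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Cao, Kong and Wang proved that the determinant loss $\mathcal L_{\rm DMI}$ is legal, noise-robust and information-monotone. Their theorem concerns infinite data and an invertible noise transition matrix. We give a correction of their empirical loss that vanishes as the sample grows, and prove finite-sample forms of all three properties. The corrected loss is legal whenever the rows of the transition matrix are distinct, which is necessary, and it reaches the ground truth at the optimal rate. For $C$ roughly balanced classes, $2^d$ classifiers, and unknown rows at total variation distance at least $\gamma$, the minimax number of samples for error $\varepsilon$, up to renaming the classes, is
$$\Theta\left(\frac{d}{\varepsilon\gamma^2}+\frac{C}{\gamma^2}\Big(\frac d\varepsilon\Big)^{1/2}+\Big(\frac C\gamma\Big)^{4/3}\Big(\frac d\varepsilon\Big)^{1/3}\right).$$
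The constants are absolute, and no logarithmic factor is lost.

## 1 Introduction

A learner who receives cheap labels rarely knows how they were corrupted. Xu et al. [1] showed that, with unlimited data, this knowledge is unnecessary. Their loss is minus the log of the absolute determinant of the joint distribution of predictions and labels. Invertible noise only adds a constant to it, and a ground truth classifier minimizes it.

That theorem does not say how many noisy labels are needed, and the determinant can be wasteful with them. It needs every linear combination of classes to remain visible through the noise. If one class is labeled almost like a mixture of two others, the empirical determinant is uninformative, although every two classes may be easy to tell apart (Section 5.1). Fitting the transition matrix is also costly, since it has about $C^2$ entries.

Our starting point is that two examples from the same true class have exchangeable noisy labels. We pair up examples that a candidate classifier puts in the same class, and ask whether a rival classifier can guess which label belongs to which example. No rival can do so against the ground truth. The ground truth can do so against any candidate that mixes classes, even when most entries of the transition matrix have never been observed. We insert the outcome of this screening into the determinant:
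$$\mathcal L_{\rm SDMI}=-\sum\log(\text{singular value}\pm\text{sampling error}),$$
with a plus sign for candidates that pass and a minus sign for the others.

In summary, Theorem 4.1 strengthens the main theorem of [1] to finite samples and removes invertibility from its legality part. Theorem 5.1 shows that no learner has a better worst-case rate. Theorem 5.2 shows that, for every fixed transition matrix and past an explicit sample size, not knowing the matrix costs only a constant factor.

## 2 Related Work

Determinant based Mutual Information (DMI) is due to Kong [2]. Chen et al. [3] characterize a Gram determinant as the score whose ranking does not depend on an unknown full-rank experiment. Aznag et al. [4] and Kong [5] determine how many samples are needed for *unbiased estimation* of an information-monotone measure. Our question is instead how many are needed to learn a classifier.

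Other methods correct the loss with a known or estimated invertible matrix [6, 7, 8]. Peer losses avoid the matrix, but their multiclass guarantee restricts the noise pattern [9]. The closest learning result we know is that of Wang, Ning and Roth [10]. They allow unknown, non-invertible and even instance-dependent transitions, given prior knowledge that separates the classes. For unknown instance-independent noise their bound scales as $\tilde O(\sqrt{(d+C^2)/N})$ divided by an identifiability constant, with $d$ the Natarajan dimension. They also note that distinct rows suffice when the matrix is known. When it is unknown, the same identifiability follows from the equality case of Shannon's data processing inequality. What is new here is the exact rate, and a loss that attains it while retaining the properties of [1].

Our tools come from testing. Selecting a model by tests against rivals goes back to Le Cam and Birgé [11]. Dividing a difference of counts by their sum is used in closeness testing [12], and hiding light symbols among heavy ones is a standard lower-bound device there [13]. Gerber, Han and Polyanskiy [15] analyze tests that learn a score on one half of the data and evaluate it on the other. Our three terms have the form of the testing rates in [14, 15] for an alphabet of size $C^2$. Those problems involve two unknown distributions. Ours involves $C$ of them, which a wrong classifier may mix in an arbitrary pattern.

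## 3 Preliminaries

### 3.1 Problem settings

There are $C\ge2$ classes. We observe $N=2n$ i.i.d. copies $(x_i,\tilde y_i)$ of $(X,\tilde Y)$, while the true labels $y_i$ are hidden. The transition matrix $\mathbf T$ has rows $T_a=\Pr[\tilde Y=\cdot\mid Y=a]$. The smallest and largest class probabilities are $p>0$ and $p_{\max}$. The symbol $\lesssim$ hides absolute constants only.

**Assumption 3.1 (Independent noise).** Given $Y$, the variables $X$ and $\tilde Y$ are independent.

**Assumption 3.2 (Distinct rows).** $T_a\ne T_b$ for all $a\ne b$.

The second assumption replaces the invertibility assumed in [1]. It is necessary: if $T_a=T_b$, the data do not depend on how the union of these two classes is divided.

Let $\mathcal H$ be a class of maps $h:\mathcal X\to[C]$, with the usual measurability conditions. Randomized classifiers are included by appending an independent seed to $X$. Let $\Pi$ bound the number of labelings that $\mathcal H$ induces on any $2N$ points. For $\delta\in(0,1)$ put
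$$\ell=\log(12\Pi/\delta).$$
One may take $\Pi=|\mathcal H|$. For Natarajan dimension $d$, Natarajan's lemma allows $\log\Pi\lesssim d\log(NC)$.

As in [1], classes can be recovered only up to their names. Define the error and the impurity by
$$\operatorname{err}(h)=\min_{f\text{ a permutation}}\Pr[f(h(X))\ne Y],\qquad \operatorname{imp}(h)=\min_{f:[C]\to[C]}\Pr[f(h(X))\ne Y].$$
If the best $f$ for the impurity misses $j$ classes, then $\operatorname{imp}(h)\ge jp$. Changing $j$ values of $f$, at a cost of at most $p_{\max}$ each, makes it a permutation. Hence
$$\operatorname{err}(h)\le(1+p_{\max}/p)\operatorname{imp}(h),\quad\text{and}\quad \operatorname{err}(h)=\operatorname{imp}(h)\ \text{ if }\operatorname{imp}(h)<p.\tag{1}$$

### 3.2 Information theory and probability concepts

**Definition 3.3 (DMI [2]).** $\operatorname{DMI}(W_1,W_2)=|\det\mathbf Q_{W_1,W_2}|$, where $\mathbf Q_{W_1,W_2}$ is the joint distribution matrix. The loss of [1] is $\mathcal L_{\rm DMI}(\mathbf Q)=-\log|\det\mathbf Q|$.

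Write $\mathbf Q_h=\mathbf Q_{h(X),\tilde Y}$. We use two facts from [1, Lemma 3.5]. First, $|\det\mathbf Q_h|=|\det\mathbf T|\operatorname{DMI}(h(X),Y)$. Second, $\operatorname{DMI}(h'(X),Y)\le\operatorname{DMI}(h(X),Y)$ if $h'(X)$ is independent of $Y$ given $h(X)$.

**Definition 3.4.** For distributions $P,P'$ and $m>0$, let
$$\Delta=\sum_y\frac{(P_y-P'_y)^2}{P_y+P'_y},\qquad \rho_m=\sum_y\frac{(P_y-P'_y)^2}{P_y+P'_y+1/m},\qquad \kappa_m=\sum_y\frac{P_y+P'_y}{1+m(P_y+P'_y)}.$$
Throughout, $0/0=0$. For the matrix $\mathbf T$, let
$$\Delta_{\mathbf T}=\min_{a\ne b}\Delta(T_a,T_b),\qquad\rho=\min_{a\ne b}\rho_{Np}(T_a,T_b),\qquad\kappa=\max_{a\ne b}\kappa_{Np}(T_a,T_b).$$

The quantity $\Delta$ is the triangular discrimination. It satisfies $H^2\le\Delta\le2H^2$ and $\Delta\le2$, where $H^2=\sum_y(\sqrt{P_y}-\sqrt{P'_y})^2$. If the rows are at total variation distance at least $\gamma$, then with $u=C/(Np)$,
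$$\rho\ge\frac{4\gamma^2}{2+u},\qquad\rho\ge\Delta_{\mathbf T}-\kappa,\qquad\kappa\le\min\{2,u\}.\tag{2}$$
The first bound is Cauchy–Schwarz, and the others follow term by term.

**Fact 3.5.** We use the following published results.

(a) (Finner [16].) Let nonnegative functions $f_e$ depend on independent variables, each variable entering at most $D$ of them. Then $\mathbb E\prod_e f_e\le\prod_e(\mathbb Ef_e^D)^{1/D}$.

(b) (Negative association [17].) Multinomial counts are negatively associated. This property is preserved by negating all variables, by independent unions, and by nondecreasing functions of disjoint subsets. It implies $\mathbb E\prod f_y(\xi_y)\le\prod\mathbb Ef_y(\xi_y)$ for nonnegative $f_y$ that are all nondecreasing or all nonincreasing.

(c) ([18, Sections 2.5–2.6].) Suppose $\Pr[|\zeta|\ge x]\le4e^{-x^2/v}$ for all $x>0$, and let $\xi=\zeta-\mathbb E\zeta$. For an absolute $c$, we have $\mathbb Ee^{t\xi}\le e^{ct^2v}$ for all $t$, and $\mathbb Ee^{t\xi^2}\le e^{ctv}$ for $0\le t\le1/(cv)$.

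(d) ([19, Theorem 5.1].) Let a family of events have at most $S$ traces on any $2N$ points, and put $a=4\log(4S/\delta')/N$. With probability at least $1-\delta'$, every event $A$ in the family has $P(A)\le2P_N(A)+a$, where $P_N$ is the empirical measure. The same statement holds with $P$ and $P_N$ exchanged.

The next lemma measures how well two possibly sparse histograms distinguish their sources.

**Lemma 3.6 (Histogram scores).** There are absolute constants $c_1$ and $\theta_0\in(0,1/4]$ with the following property. Let $R,R'$ be independent histograms of $m\ge1$ draws from $P,P'$. Put
$$s_y=\frac{R_y-R'_y}{R_y+R'_y},\qquad F=-\theta\sum_y(P_y-P'_y)s_y+8\theta^2\sum_y(P_y+P'_y)s_y^2.$$
Then for $0<\theta\le\theta_0$,
$$\frac1{6m}\log\mathbb Ee^{6mF}\le-\frac{\theta\rho_m}2+c_1\theta^2(\rho_m+\kappa_m).$$

*Proof.* Let $\Lambda_y=m(P_y+P'_y)$ and $D_y=m(P_y-P'_y)$, and discard labels with $\Lambda_y=0$. Then
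$$m\rho_m=\sum_y\frac{D_y^2}{1+\Lambda_y},\qquad m\kappa_m=\sum_y\frac{\Lambda_y}{1+\Lambda_y}.$$
We first study one label and omit its subscript.

*Mean.* Write $s=\int_0^1(R-R')t^{R+R'-1}dt$. The binomial generating functions, with $z=1-t$, give
$$\mathbb Es=DI,\qquad I=\int_0^1[(1-Pz)(1-P'z)]^{m-1}dz.$$
The integrand lies between $(1-(1+\Lambda)z)_+$ and $e^{3-(1+\Lambda)z}$. Therefore
$$\frac1{2(1+\Lambda)}\le I\le\frac{e^3}{1+\Lambda}.$$

*Fluctuation.* Let $\zeta=s-D/\Lambda$. Then $|\zeta|\le2$ and
$$\Lambda\zeta=(1-s)(R-mP)-(1+s)(R'-mP').$$
So $|\zeta|\ge x$ forces one of the two counts to deviate from its mean by at least $\Lambda x/2$. For $x\le2$, Bernstein's inequality bounds this probability by $4e^{-\Lambda x^2/11}$. Thus
$$\Pr[|\zeta|\ge x]\le4e^{-(1+\Lambda)x^2/22}\quad\text{for all }x>0,$$
the cases $\Lambda<1$ and $x>2$ being trivial. Fact 3.5(c) applies to $\xi=s-\mathbb Es$ with $v=22/(1+\Lambda)$.

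*Summation.* Using $s^2\le2(\mathbb Es)^2+2\xi^2$, we get
$$mF\le-\tfrac12\theta m\rho_m+16e^6\theta^2m\rho_m-\theta\sum_yD_y\xi_y+16\theta^2\sum_y\Lambda_y\xi_y^2.$$
Split the first random term into $G_1+G_2$ according to the sign of $D_y$. Split the second into $G_3+G_4$ using $\xi^2=(\xi_+)^2+(\xi_-)^2$. Each $G_k$ is a sum of functions of the $\xi_y$ that are monotone in a common direction.

Since $s_y$ is nondecreasing in $(R_y,-R'_y)$, the $\xi_y$ are negatively associated. For small enough $\theta_0$, Hölder's inequality and Fact 3.5(b, c) give
$$\log\mathbb Ee^{6\sum_kG_k}\le\frac14\sum_k\log\mathbb Ee^{24G_k}\lesssim\theta^2\sum_y\frac{D_y^2+\Lambda_y}{1+\Lambda_y}=\theta^2m(\rho_m+\kappa_m).\qquad\square$$

## 4 $\mathcal L_{\rm SDMI}$: A Screened Determinant Loss

### 4.1 Method overview

Call the first $n$ examples *reference points* and the other $n$ *test points*. All lists below are in index order.

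**Pairs of a candidate $h$.** For each class $a$, list the test points with $h(x_i)=a$. Put the pairs in positions $(1,2),(3,4),\dots$ of every list into $M_0(h)$, and those in positions $(2,3),(4,5),\dots$ into $M_1(h)$. Each $M_e(h)$ consists of disjoint pairs.

**Scores of a rival $g$.** Let $m$ be the smallest number of reference points that $g$ assigns to a class. If $m=0$, all scores are zero. Otherwise, for each class of $g$, cut its reference points into blocks of size $m$, discard the remainder, and deal its test points cyclically to these blocks. Let $R_i$ be the histogram of noisy labels in the block of test point $i$. Define
$$s_{ij}(y)=\frac{R_i(y)-R_j(y)}{R_i(y)+R_j(y)},\qquad Z^g_{ij}=\mathbb 1[g(x_i)\ne g(x_j)]\,\big(s_{ij}(\tilde y_i)-s_{ij}(\tilde y_j)\big).$$

**Screening.** The candidate $h$ *passes* if, for every $g\in\mathcal H$ and $e\in\{0,1\}$,
$$\sum_{(i,j)\in M_e(h)}Z^g_{ij}\le\Big(2\ell\sum_{(i,j)\in M_e(h)}(Z^g_{ij})^2\Big)^{1/2}.\tag{3}$$
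Put $\chi(h)=1$ if $h$ passes and $\chi(h)=-1$ otherwise.

**The loss.** Let $\mathbf U_h$ be the empirical joint distribution matrix of all $N$ pairs $(h(x_i),\tilde y_i)$. Write $\sigma_1\ge\dots\ge\sigma_C$ for singular values, and let $r=70\sqrt{\ell/N}$. Define
$$\mathcal L_{\rm SDMI}(h)=-\sum_{k=1}^C\log\big(\sigma_k(\mathbf U_h)+\chi(h)\,r\big)_+,$$
with $-\log0=\infty$. Setting $r=0$ gives the empirical loss of [1]. The definition uses none of $\mathbf T$, $p$ and $\gamma$. On a given sample the loss takes finitely many values, so it has a minimizer.

### 4.2 Theoretical justification

**Theorem 4.1 (Main Theorem).** Let Assumption 3.1 hold, and put $\eta=(1+2r)^C-1$. With probability at least $1-\delta$, the loss $\mathcal L_{\rm SDMI}$ has the following properties.

**legal.** Suppose Assumption 3.2 holds, $Y=h^*(X)$ for some $h^*\in\mathcal H$, and $Np\ge24\log(4C/\delta)$. Then every minimizer $\hat h$ over $\mathcal H$ satisfies
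$$\operatorname{imp}(\hat h)\lesssim\frac\ell N\Big(\frac1\rho+\frac\kappa{\rho^2}\Big).\tag{4}$$
Its error is then bounded by (1).

**noise-robust.** For every $h\in\mathcal H$,
$$\big|e^{-\mathcal L_{\rm SDMI}(h)}-|\det\mathbf T|\operatorname{DMI}(h(X),Y)\big|\le\eta.$$
In particular, for invertible $\mathbf T$, every minimizer maximizes the clean DMI over $\mathcal H$ to within $2\eta/|\det\mathbf T|$. Moreover, if $\sigma_C(\mathbf Q_h)\ge4r$, then with $\alpha=-\log|\det\mathbf T|$,
$$\big|\mathcal L_{\rm SDMI}(h)-\mathcal L_{\rm DMI}(\mathbf Q_{h(X),Y})-\alpha\big|\le\frac{4Cr}{\sigma_C(\mathbf Q_h)}.$$

**information-monotone.** If $h,h'\in\mathcal H$ and $h'(X)$ is independent of $Y$ given $h(X)$, then
$$e^{-\mathcal L_{\rm SDMI}(h')}\le e^{-\mathcal L_{\rm SDMI}(h)}+2\eta.$$

As $\ell/N\to0$, all error terms vanish and we obtain the three properties of [1]. Legality now holds for singular $\mathbf T$ as well.

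*Proof.* Call a pair *discordant* if its two true labels differ. Let $W(h)$ count the discordant pairs in $M_0(h)\cup M_1(h)$. By Claim A.1, with probability at least $1-3\Pi e^{-\ell}$, every $h\in\mathcal H$ satisfies
$$\|\mathbf U_h-\mathbf Q_h\|_F<r\qquad\text{and, if }Np\ge10,\qquad W(h)\ge\frac{N\operatorname{imp}(h)}{40}-74\ell.\tag{5}$$

*Step 1: the last two properties.* Weyl's inequality gives $|\sigma_k(\mathbf U_h)-\sigma_k(\mathbf Q_h)|<r$. So the $k$-th factor of $e^{-\mathcal L_{\rm SDMI}(h)}$ is within $2r$ of $\sigma_k(\mathbf Q_h)\in[0,1]$. Expanding the product shows that it is within $\eta$ of $|\det\mathbf Q_h|$. The logarithmic bound follows from $|\log(1+x)|\le2|x|$ for $|x|\le1/2$. The two facts after Definition 3.3 complete both properties.

From now on assume the hypotheses of the legality part.

*Step 2: the ground truth passes.* Condition on all inputs and on the reference labels, and fix $g$ and $e$. The pairs in $M_e(h^*)$ are disjoint, and the two labels in each pair are i.i.d. Hence their scores are independent and symmetric. Given the absolute values of the scores, Hoeffding's inequality shows that (3) fails with probability at most $e^{-\ell}$. There are at most $\Pi$ distinct rivals on the sample, so $h^*$ passes with probability at least $1-2\Pi e^{-\ell}$.

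*Step 3: every minimizer passes.* Suppose $h^*$ passes and $h$ does not. By Weyl's inequality and the monotonicity of DMI,
$$e^{-\mathcal L_{\rm SDMI}(h)}\le|\det\mathbf Q_h|\le|\det\mathbf Q_{h^*}|<e^{-\mathcal L_{\rm SDMI}(h^*)}.$$
The last inequality is strict even for singular $\mathbf T$, because $\sigma_k(\mathbf U_{h^*})+r>\sigma_k(\mathbf Q_{h^*})\ge0$ for every $k$.

*Step 4: a candidate that passes has few discordant pairs.* By Chernoff's bounds, each class $a$ has at least $n\Pr[Y=a]/2$ reference points and at most $3n\Pr[Y=a]/2$ test points, except with total probability $2Ce^{-Np/24}\le\delta/2$. Condition on such inputs, and take the rival $g=h^*$.

Its block size satisfies $m\ge Np/4$. A class with $t$ reference points has at least $t/(2m)$ blocks and at most $3t$ test points. So each block serves at most $6m$ test points.

Fix $h$, and choose $e$ so that $M_e(h)$ has at least $W(h)/2$ discordant pairs. All its other pairs have score zero. Put
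$$\theta=\frac{c_2\rho}{\rho+\kappa},\qquad c_2=\min\Big\{\theta_0,\frac1{68c_1}\Big\}.$$
Since $|\theta Z|\le1/2$, we have $e^{-\theta Z+\theta^2Z^2}\le1-\theta Z+4\theta^2Z^2$. Also $Z_{ij}^2\le2s_{ij}(\tilde y_i)^2+2s_{ij}(\tilde y_j)^2$. For a discordant pair, therefore,
$$\mathbb E\big[e^{-\theta Z_{ij}+\theta^2Z_{ij}^2}\mid\text{reference labels}\big]\le e^{F_{ij}},$$
where $F_{ij}$ is the quantity of Lemma 3.6 for $P=T_{y_i}$ and $P'=T_{y_j}$.

For these two rows, $m\ge Np/4$ gives $\rho_m\ge\rho/4$ and $\kappa_m\le4\kappa$. Hence $\theta(\rho_m+\kappa_m)\le17c_2\rho_m$, and the lemma yields
$$\frac1{6m}\log\mathbb Ee^{6mF_{ij}}\le-\frac{\theta\rho_m}4\le-\frac{\theta\rho}{16}.$$
The scores are independent given the reference labels. The block histograms are independent, and each enters at most $6m$ of the $F_{ij}$. By Finner's inequality, with sums over $M_e(h)$,
$$\mathbb E\exp\Big(-\theta\sum Z_{ij}+\theta^2\sum Z_{ij}^2\Big)\le e^{-\theta\rho W(h)/32}.$$
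Apply Markov's inequality and a union bound over the labelings of the sample. With probability at least $1-\Pi e^{-\ell}$, every $h$ satisfies
$$\theta\sum Z_{ij}-\theta^2\sum Z_{ij}^2\ge\frac{\theta\rho W(h)}{32}-\ell.$$
If $h$ passes, the left side is at most $\max_t(\sqrt{2\ell}\,t-t^2)=\ell/2$. Thus $W(h)\le48\ell/(\theta\rho)$.

Together with Step 3, (5) and $\rho\le2$, this proves (4). The total failure probability is at most $6\Pi e^{-\ell}+\delta/2=\delta$. $\square$

## 5 Optimality

### 5.1 An explanatory example

Take three equally likely classes and
$$\mathbf T=\begin{bmatrix}1&0&0\\0&1&0\\ \frac{1-t}2&\frac{1-t}2&t\end{bmatrix},\qquad t=\frac1{100N}.$$
This matrix is invertible, so the theorem of [1] applies. Yet with probability at least $0.99$ the third label never occurs, and the empirical $\mathcal L_{\rm DMI}$ is infinite for every classifier. The rows are at distance at least $1/2$, so Theorem 4.1 gives error $O(\ell/N)$ when $\mathcal H$ contains the ground truth. Some correction of the original loss is therefore needed for (4).

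### 5.2 The minimax rate

Call a problem *$\gamma$-regular* for $\mathcal H$ if:

- Assumption 3.1 holds and $Y=h^*(X)$ for some $h^*\in\mathcal H$;
- all class probabilities lie in $[1/(8C),8/C]$;
- the rows of $\mathbf T$ are at pairwise total variation distance at least $\gamma$.

Put
$$\varphi(N)=\frac1{N\gamma^2}+\frac{C^2}{N^2\gamma^4}+\frac{C^4}{N^3\gamma^4}.$$

**Theorem 5.1.** Let $C\ge2$ and $d\ge1$ be integers, and let $0<\gamma\le1/9$.

(a) Let $|\mathcal H|\le2^d$, $\Pi=2^d$ and $\delta=1/3$. On every $\gamma$-regular problem, with probability at least $2/3$, all minimizers of $\mathcal L_{\rm SDMI}$ have error $\lesssim\min\{1,d\varphi(N)\}$.

(b) There is a class $\mathcal H$ of size $2^d$ for which every learner, on some $\gamma$-regular problem, has error $\gtrsim\min\{1,d\varphi(N)\}$ with probability greater than $1/3$. The learner may be randomized and may output classifiers outside $\mathcal H$. The matrix $\mathbf T$ can be taken invertible.

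*Proof.* For (a), suppose first that $Np\ge24\log(12C)$. By (2),
$$\frac1\rho+\frac\kappa{\rho^2}\lesssim\frac1{\gamma^2}+\frac{u+u^2}{\gamma^4},\qquad u\le\frac{8C^2}N.$$
Now apply (4) and (1). If instead $Np<24\log(12C)$, then $\varphi(N)\ge C^4/N^3\gtrsim C/\log^3(12C)\gtrsim1$, and the bound is trivial. Part (b) is proved in Appendix B. $\square$

Solving $d\varphi(N)\asymp\varepsilon$ gives the formula in the abstract, for all $\varepsilon$ below an absolute constant. Its three terms dominate, in order, when $d/\varepsilon$ lies above $C^2$, between $C^2\gamma^4$ and $C^2$, and below $C^2\gamma^4$. For fixed $d,\varepsilon,\gamma$, the sample complexity is of order $C^{4/3}$, far below the number of entries of $\mathbf T$.

### 5.3 A fixed transition matrix

**Theorem 5.2.** Fix any $\mathbf T$ with distinct rows. Consider problems satisfying Assumption 3.1, with equally likely classes and a ground truth classifier in $\mathcal H$.

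(a) Take $\mathcal H,\Pi,\delta$ as in Theorem 5.1(a), and let $N\ge\max\{2C^2/\Delta_{\mathbf T},\,24C\log(12C)\}$. With probability at least $2/3$, all minimizers of $\mathcal L_{\rm SDMI}$ have error $\lesssim d/(N\Delta_{\mathbf T})$.

(b) For some $\mathcal H$ of size $2^d$, every learner, even one that knows $\mathbf T$, has error $\gtrsim\min\{1/C,\,d/(N\Delta_{\mathbf T})\}$ with probability greater than $1/3$ on some such problem.

*Proof.* In (a), (2) gives $\kappa\le\Delta_{\mathbf T}/2\le\rho$, so (4) and (1) apply. Part (b) is proved in Appendix B. $\square$

Thus, once $N\gtrsim(C^2+Cd)/\Delta_{\mathbf T}$, knowing $\mathbf T$ improves the worst-case error by at most a constant factor.

## 6 Conclusion and Discussion

A vanishing shift of singular values gives the determinant loss finite-sample forms of its three properties. It also makes the loss legal under the weakest possible condition on $\mathbf T$, at the minimax rate.

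The optimality statements concern legality. They hold at constant confidence, for roughly balanced classes, in the worst case over hypothesis classes of a given size. The upper bound (4) holds for arbitrary class probabilities, and for classes of finite Natarajan dimension with an additional logarithmic factor. We do not claim that the error terms in the other two properties are optimal.

Our results are statistical. Screening quantifies over all rivals in $\mathcal H$, and we give neither an efficient implementation nor experiments. Whether a trained adversary can play the role of the rival is a natural next question.

## A Other Proofs

**Claim A.1.** With probability at least $1-3\Pi e^{-\ell}$, (5) holds for all $h\in\mathcal H$.

*Proof.* We first treat a fixed $h$. We have $\mathbb E\|\mathbf U_h-\mathbf Q_h\|_F\le N^{-1/2}$, and one example changes this norm by at most $\sqrt2/N$. By McDiarmid's inequality,
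$$\Pr\big[\|\mathbf U_h-\mathbf Q_h\|_F>2\sqrt{\ell/N}\big]\le e^{-\ell}.\tag{6}$$

Now assume $np\ge5$. Let $w_a=\Pr[h(X)=a]$ and $e_a=1-\max_b\Pr[Y=b\mid h(X)=a]$, so that $\operatorname{imp}(h)=\sum_aw_ae_a$. Call $a$ *large* if $w_a\ge p/2$, and let $J=\sum_{a\text{ large}}w_ae_a$.

Suppose $j$ predicted classes are not large. Choose a most likely true label for each large class. These labels miss at least $j$ true classes, of total mass at least $jp$, and at most $jp/2$ of that mass lies outside the large predicted classes. Thus $J\ge jp/2\ge\sum_{a\text{ not large}}w_ae_a$, which gives $J\ge\operatorname{imp}(h)/2$.

Condition on the test predictions, and let $n_a$ of them equal $a$. In class $a$, the matching $M_0(h)$ has $\lfloor n_a/2\rfloor$ pairs. All its pairs are discordant independently, those in class $a$ with probability
$$1-\sum_b\Pr[Y=b\mid h(X)=a]^2\ge e_a.$$
Using $1-e^{-1}\ge1/2$, and then the multinomial generating function,
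$$\mathbb Ee^{-W(h)}\le\mathbb E\exp\Big(-\frac14\sum_{a\text{ large}}e_a(n_a-1)\Big)\le\exp\Big(-\frac{nJ}5+\frac J{2p}\Big)\le e^{-nJ/10}.$$
The middle step uses $1-e^{-x/4}\ge x/5$ on $[0,1]$ and $\sum_{a\text{ large}}e_a\le2J/p$. Markov's inequality gives
$$\Pr\big[W(h)<N\operatorname{imp}(h)/40-\ell\big]\le e^{-\ell}.\tag{7}$$

To pass to all of $\mathcal H$, apply Fact 3.5(d) to the events $\{h\ne h'\}$. With $S=\Pi^2$ and $\delta'=e^{-\ell}$, its additive term is at most $12\ell/N$. The first direction shows that there exist $N$ points such that any two classifiers agreeing on them differ with probability at most $12\ell/N$. One representative of each labeling of these points gives a fixed net $\mathcal H_0$ of size at most $\Pi$.

By the second direction, except with probability $e^{-\ell}$, every $h$ differs from its representative $h_0$ on at most $36\ell$ of our examples. Apply (6) and (7) to all of $\mathcal H_0$. If $\ell\le N$, then
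$$\|\mathbf U_h-\mathbf Q_h\|_F\le2\sqrt{\ell/N}+48\sqrt2\,\ell/N<r.$$
If $\ell>N$, the bound by $r$ is trivial.

Deleting a point from a list lowers its number of discordant adjacent pairs by at most two, and inserting a point never lowers it. So $W(h)\ge W(h_0)-72\ell$. Together with $\operatorname{imp}(h_0)\ge\operatorname{imp}(h)-12\ell/N$, this gives (5). $\square$

## B Noise Transition Matrices for the Lower Bounds

We use Assouad's hypercube method with a random transition matrix.

### B.1 Proof of Theorem 5.1(b)

**The classifiers.** Let $k_0=\lfloor C/2\rfloor$. Name the classes $(k,v)$, with $k\in[k_0]$ and $v=\pm1$, and add one spare class if $C$ is odd. The inputs are triples $(k,v,j)$ with $0\le j\le d$. The spare class, if present, has one input, which all classifiers label correctly. For $\omega\in\{\pm1\}^d$ and $\omega_0=1$, let
$$h_\omega(k,v,j)=(k,\omega_jv).$$
Give each region $j\ge1$ the weight $w_j=w\le1/(2d)$, and put $w_0=1-dw$. The spare input has weight one.

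**The matrices.** Let $K=\lceil k_0/2\rceil\ge C/6$. Name $2K$ of the labels $(y,z)$, with $y\in[K]$ and $z=\pm1$. Reserve one private label for each pair $k\ge2$ and one for the spare class. This uses at most $C$ labels. For a large absolute constant $A$, put
$$N'=\max\{N,C^{4/3}\},\qquad M=AN'/C,\qquad\lambda=M/K,\qquad\beta=9\gamma.$$
Let $q=\lambda$ if $\lambda\le1/4$, and $q=0$ otherwise.

Independently for each *cell* $(k,y)$, draw a uniform sign $\xi_{ky}$, and declare the cell heavy with probability $q$ and light otherwise. Define unnormalized rows by
$$\mu_{(k,v)}(y,z)=\begin{cases}\lambda(1+\beta\xi_{ky}vz)/2&\text{for a light cell},\\ 1/2&\text{for a heavy cell}.\end{cases}$$
A class that has a private label also puts mass $M$ on it.

Give each input-label pair the mass $w_j\,\mu_{h_\omega(x)}(\text{label})$. The two rows of a pair $k$ have equal total mass. So normalizing defines a problem whose class probabilities are proportional to the row totals, and whose matrix consists of the normalized rows.

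Call the draw *good* if each $k$ has at most $2qK$ heavy cells. By Chernoff's bound, this fails with probability at most $Ce^{-M/3}$. For a good draw, every row total lies in $[M/2,4M]$, and each paired row has light mass at least $M/2$. It follows that:

- all class probabilities lie in $[1/(8C),8/C]$;
- two rows of the same pair are at distance at least $\beta/8>\gamma$;
- any other two rows are at distance at least $1/4$, because of a private label.

Hence a good draw is $\gamma$-regular for every $\omega$.

**Poisson sampling.** Draw $\omega$ uniformly, and observe a Poisson process whose intensity is the unnormalized mass above. If it has at least $N$ points, give the learner $N$ of them in random order. Conditionally on the parameters and on this event, they are i.i.d. from the corresponding problem. Otherwise use an arbitrary output.

For a good draw the total intensity is at least $AN'/2$. Since also $M\ge AC^{1/3}$, we can fix $A$ so that, with probability at least $0.99$, the draw is good and there are at least $N$ points.

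**Information about one bit.** Fix $j\ge1$ and all coordinates of $\omega$ except $\omega_j$. After averaging over the random matrix, the cells are independent. The counts of private labels do not depend on $\omega_j$.

In one cell, count the points in regions $j'\ne j$ according to the sign of $\omega_{j'}vz$, and the points in region $j$ according to the sign of $vz$. These four counts are sufficient. Indeed, given them, $v$ is uniform and the regions $j'\ne j$ are drawn in proportion to $w_{j'}$, whatever the value of $\omega_j$. Put
$$G^t_\xi=\operatorname{Poi}(t\lambda(1+\beta\xi))\otimes\operatorname{Poi}(t\lambda(1-\beta\xi)),\qquad G^t_0=\operatorname{Poi}(t)\otimes\operatorname{Poi}(t),$$
for $\xi=\pm1$. When $\omega_j=\pm1$, the four counts have law
$$P_\pm=\frac{1-q}2\sum_{\xi=\pm1}G^{1-w}_\xi\otimes G^w_{\pm\xi}+q\,G^{1-w}_0\otimes G^w_0.$$
The difference factorizes:
$$P_+-P_-=\frac{1-q}2\,(G^{1-w}_+-G^{1-w}_-)\otimes(G^w_+-G^w_-).$$
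We claim that
$$\Delta(P_+,P_-)\lesssim w\min\{\lambda\beta^2,\ \lambda^2\beta^4,\ \lambda^3\beta^4\}.\tag{8}$$

If $\lambda>1/4$, then $q=0$ and $P_++P_-$ factorizes too. Hence
$$\Delta(P_+,P_-)=\tfrac12\,\Delta(G^{1-w}_+,G^{1-w}_-)\,\Delta(G^w_+,G^w_-).$$
The distance $H^2$ is subadditive over products, and $H^2(\operatorname{Poi}(a),\operatorname{Poi}(b))\le(\sqrt a-\sqrt b)^2$. So $\Delta(G^t_+,G^t_-)\le\min\{2,8t\lambda\beta^2\}$. This gives the first two bounds in (8), and the third follows from $\lambda^2\le4\lambda^3$.

If $\lambda\le1/4$, use $P_++P_-\ge2\lambda\,G^{1-w}_0\otimes G^w_0$. The identity
$$\sum_{i\ge0}\frac{\operatorname{Poi}(a)(i)\operatorname{Poi}(b)(i)}{\operatorname{Poi}(t)(i)}=e^{(a-t)(b-t)/t}$$
gives, for $0<t\le1$,
$$\sum\frac{(G^t_+-G^t_-)^2}{G^t_0}=4e^{2t(1-\lambda)^2}\sinh(2t\lambda^2\beta^2)\lesssim t\lambda^2\beta^2.$$
Thus $\Delta(P_+,P_-)\lesssim w\lambda^3\beta^4$, which is the smallest of the three terms in this case. This proves (8).

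There are $k_0K$ cells, with $k_0K\lambda\le AN'$ and $\lambda\le6AN'/C^2$. So the two laws of the whole process satisfy
$$H^2\lesssim w\min\Big\{N'\gamma^2,\ \frac{N'^2\gamma^4}{C^2},\ \frac{N'^3\gamma^4}{C^4}\Big\}\le\frac{3w}{\varphi(N')}.$$
Choose $w=c\min\{1/d,\varphi(N')\}$ with a small absolute $c\le1/2$. The total variation distance, which is at most $H$, is then at most $1/10$.

Every estimator $\hat\omega$ therefore errs on each bit with probability at least $0.45$. Consequently its Hamming distance from $\omega$ satisfies
$$\Pr[d_H(\hat\omega,\omega)\ge d/10]\ge0.35.\tag{9}$$

**From bits to error.** Let $\nu(k,v,j)=w_j/C$, with mass $1/C$ on the spare input. Define the pseudometric
$$\operatorname{dist}(h,h')=\min_{f\text{ a permutation}}\nu(f\circ h\ne h').$$
If $t=w\,d_H(\omega,\omega')\le1/2$, each paired class of $h_\omega$ is split by $h_{\omega'}$ in proportions $1-t$ and $t$. So $\operatorname{dist}(h_\omega,h_{\omega'})\ge2k_0t/C\ge2t/3$.

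Given the learner's output $\hat h$, choose $\hat\omega$ to minimize $\operatorname{dist}(\hat h,h_{\hat\omega})$. For a good draw the input law is at least $\nu/8$, so
$$\operatorname{err}(\hat h)\ge\tfrac18\operatorname{dist}(\hat h,h_\omega)\ge\tfrac1{16}\operatorname{dist}(h_{\hat\omega},h_\omega)\ge\frac{w\,d_H(\hat\omega,\omega)}{24}.$$
By (9), with probability at least $0.34$ the draw is good, there are $N$ points, and the error is at least $dw/240$. Hence some fixed good problem has this error with probability at least $0.34$ under $N$ i.i.d. samples.

Moreover $dw=c\min\{1,d\varphi(N)\}$, because $N'\ne N$ implies that $\varphi(N)$ and $\varphi(N')$ are both at least one.

Finally, replace $\mathbf T$ by $(1-t)\mathbf T+t\mathbf I$, which is invertible for all but finitely many $t$. For small $t>0$, the separation still exceeds $\gamma$ and the failure probability still exceeds $1/3$. $\square$

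### B.2 Proof of Theorem 5.2(b)

Use the classifiers above with a single pair, namely two classes attaining $\Delta_{\mathbf T}$. Treat every other class as spare. Let the input law be $\nu$ and the matrix be the given $\mathbf T$.

Flipping one bit exchanges the two rows on inputs of mass $2w/C$. The two laws of $N$ samples therefore have $H^2\le2Nw\Delta_{\mathbf T}/C$. With
$$w=\min\Big\{\frac1{2d},\ \frac C{200N\Delta_{\mathbf T}}\Big\},$$
inequality (9) holds again. Now $\operatorname{dist}(h_\omega,h_{\omega'})\ge2w\,d_H(\omega,\omega')/C$. The same choice of $\hat\omega$ gives $\operatorname{err}(\hat h)\ge dw/(10C)$ with probability at least $0.35$ for some $\omega$. $\square$
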